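# Semi-Infinite Optimization: A Short Proof of the Stability Theorem for Compact Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact set $M[H,G]\subset\mathbb R^n$ be given by $m<n$ equations $H(x)=0$ and by inequalities $G(x,y)\ge0$, $y\in Y$, where $H,G$ are of class $C^1$ and $Y\subset\mathbb R^r$ is compact. For $H$ of class $C^2$ and a regular index set $Y$, Jongen, Twilt, and Weber proved that $M[H,G]$ is topologically stable with respect to the strong $C^1$-topology exactly when the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at all its points. We give a short, self-contained proof which needs neither of these two additional assumptions. Sufficiency follows from the contraction principle. Necessity follows by asking whether a perturbed feasible set has an isolated point.

**Key Words.** Semi-infinite optimization, topological stability, constraint qualification, contraction principle, isolated feasible points.

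## 1. Introduction

The constraints of a semi-infinite optimization problem determine a feasible set

$$M[H,G]=\{x\in\mathbb R^n\mid H(x)=0,\ G(x,y)\ge 0\text{ for all }y\in Y\}.\tag{1}$$

Throughout, $H:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\times\mathbb R^r\to\mathbb R$ are at least of class $C^1$, we have $0\le m<n$, and $Y\subset\mathbb R^r$ is compact.

Our subject is the main theorem of Jongen, Twilt, and Weber (Ref. 1, Theorem 2.3). It says that a compact set (1) keeps its homeomorphism type under all small perturbations of $(H,G)$, in the strong $C^1$-topology, if and only if an extension (EMFCQ) of the constraint qualification of Ref. 2 holds at all its points. In Ref. 1, $H$ is of class $C^2$, and $Y$ is described by smooth constraints with linearly independent active gradients. The case of finite $Y$ is due to Guddat, Jongen, and Rückmann (Ref. 3). Noncompact feasible sets, which we do not treat, are studied in Refs. 4 and 5. A related persistence result for delta-convex data, in a different topology, is Corollary 6.2 of Ref. 6.

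In Ref. 1, sufficiency is obtained from the flow constructions of Ref. 3, together with a Lipschitzian manifold theorem and a lemma on hitting times. For necessity, a point violating (EMFCQ) is turned into a nondegenerate singularity by means of smoothing, local reduction to finitely many constraints, and multijet transversality. Two nearby feasible sets are then distinguished with the Morse lemma, homotopy groups, and cell attachment.

The proof below replaces these arguments by two elementary ones. For sufficiency, we match the points of two nearby feasible sets by a system of $m+1$ equations, which handles equalities and inequalities at once. The contraction principle solves this system uniquely, and its symmetry makes the matching bijective. For necessity, we show that some arbitrarily small perturbation always gives a feasible set without isolated points, whereas any point violating (EMFCQ) can be made isolated. The deepest tool is Sard's theorem, used once and only for the equality constraints. We know of no earlier proof along these lines.

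Several ingredients are borrowed. Moving points along a vector field patched together from Mangasarian–Fromovitz directions is an idea of Refs. 1 and 3. Inequality (6) below is Robinson's form of the constraint qualification (Ref. 7), and the multipliers in (8) are those of John (Ref. 8). Removing a first-order Taylor remainder by a cutoff is a standard device, used also in Ref. 1, Lemma 3.9. An isolated feasible point already settles one subcase, Case 1a, of the necessity proof in Ref. 1; here it settles all cases. Finally, Lemma 3.4 uses the classical argument that a function on a separable metric space has only countably many local maximum values.

Section 2 fixes the terminology and states the theorem. Four lemmas and the proof follow in Section 3.

## 2. Definitions and Main Result

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Derivatives of real functions are row vectors. The active index set at $x\in M[H,G]$ is

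$$E_G(x)=\{y\in Y\mid G(x,y)=0\}.$$

**Definition 2.1.** A point $\bar x\in M[H,G]$ satisfies (EMFCQ) if

(EMFCQ1) $DH(\bar x)$ has rank $m$;

(EMFCQ2) some $\xi\in\mathbb R^n$, called an EMF-vector, satisfies

$$DH(\bar x)\xi=0,\qquad D_xG(\bar x,y)\xi>0\quad\text{for all }y\in E_G(\bar x).\tag{2}$$

Fix $k\in\{1,2\}$, and put

$$\mathcal D^k=C^k(\mathbb R^n,\mathbb R^m)\times C^1(\mathbb R^n\times\mathbb R^r,\mathbb R).$$

This space carries the strong (Whitney) $C^1$-topology $C^1_s$; cf. Ref. 9, Chapter 2. A basic neighborhood of $(H,G)$ consists of the pairs $(\tilde H,\tilde G)\in\mathcal D^k$ which satisfy pointwise

$$|\tilde H-H|+|D\tilde H-DH|<\epsilon,\qquad |\tilde G-G|+|D\tilde G-DG|<\epsilon',$$

where $\epsilon$ and $\epsilon'$ are positive continuous functions on $\mathbb R^n$ and $\mathbb R^n\times\mathbb R^r$, respectively. Neighborhoods of pairs always refer to this topology on $\mathcal D^k$.

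**Definition 2.2.** We call $M[H,G]$ stable if it is homeomorphic to $M[\tilde H,\tilde G]$ for all $(\tilde H,\tilde G)$ in some neighborhood of $(H,G)$.

**Theorem 2.1. Stability Theorem.** Let $m<n$, let $Y\subset\mathbb R^r$ be compact, and let $(H,G)\in\mathcal D^k$, $k\in\{1,2\}$, have a compact feasible set. Then, the following statements are equivalent:

(a) every point of $M[H,G]$ satisfies (EMFCQ);

(b) $M[H,G]$ is stable;

(c) for all $(\tilde H,\tilde G)$ in some neighborhood of $(H,G)$, the set $M[\tilde H,\tilde G]$ has no isolated point.

For $k=2$, the equivalence of (a) and (b) contains Theorem 2.3 of Ref. 1.

We may and do assume $Y\ne\varnothing$. Indeed, if $Y$ is empty, then passing to $Y=\{0\}$ and $G\equiv1$ affects none of (a), (b), (c). The marginal function

$$\phi_G(x)=\min_{y\in Y}G(x,y)\tag{3}$$

is then continuous, and $M[H,G]=\{x\mid H(x)=0,\ \phi_G(x)\ge0\}$.

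Besides calculus, separation of convex sets, and the contraction principle, we use the following two textbook facts.

**(F1) Flows** (cf. Ref. 10). Let $A$ be a compactly supported $C^\infty$-mapping from $\mathbb R^n$ to the $n\times(m+1)$ matrices. For $x\in\mathbb R^n$ and $w\in\mathbb R^{m+1}$, the problem $\dot z=A(z)w$, $z(0)=x$, has a unique solution $z(s)$, $s\in\mathbb R$, and this solution is of class $C^\infty$ in $(s,x,w)$.

**(F2) Sard's theorem** (cf. Ref. 9, Chapter 3). For $F\in C^\infty(\mathbb R^n,\mathbb R^m)$, the regular values are dense in $\mathbb R^m$. These are the points $v$ such that $DF$ has rank $m$ throughout $F^{-1}(v)$.

## 3. Lemmas and Proof of the Theorem

In this section, $(H,G)\in\mathcal D^k$ is fixed, and $M=M[H,G]$ is compact. We first confine the perturbed feasible sets.

**Lemma 3.1.** Let $\mathcal U\supset M$ be open and bounded. Then, $M[\tilde H,\tilde G]\subset\mathcal U$ for all $(\tilde H,\tilde G)$ in some neighborhood of $(H,G)$.

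**Proof.** The continuous function $\sigma=\max\{|H|,-\phi_G\}$ is nonnegative and vanishes exactly on $M$. Hence,

$$\epsilon(x)=\sigma(x)+\operatorname{dist}(x,\mathbb R^n\setminus\mathcal U)$$

is continuous and positive. Suppose that $|\tilde H(x)-H(x)|<\epsilon(x)$ and $|\tilde G(x,y)-G(x,y)|<\epsilon(x)$ for all $x,y$. Then, each $x\in M[\tilde H,\tilde G]$ satisfies $\sigma(x)<\epsilon(x)$, which means that $x\in\mathcal U$. $\square$

The next lemma turns (EMFCQ) into a contraction estimate. We write the elements of $\mathbb R^{m+1}$ as $w=(u,t)\in\mathbb R^m\times\mathbb R$ and put

$$\|w\|=\max\{|u|,|t|\}.$$

The same symbol denotes the associated operator norm. For an $n\times(m+1)$ matrix $A$, define a linear mapping $L(x,y,A)$ of $\mathbb R^{m+1}$ into itself by

$$L(x,y,A)w=w-\big(DH(x)Aw,\ \ tG(x,y)+D_xG(x,y)Aw\big).\tag{4}$$

**Lemma 3.2.** Suppose that (EMFCQ) holds on $M$ and that $G<1$ on $M\times Y$. Then, there is a compactly supported matrix function $A(\cdot)$ of class $C^\infty$ on $\mathbb R^n$ such that

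$$\|L(x,y,A(x))\|<1\qquad\text{for all }(x,y)\in M\times Y.\tag{5}$$

**Proof.** Fix $\bar x\in M$ and an EMF-vector $\xi$ at $\bar x$. By (2), $G(\bar x,\cdot)$ has a positive lower bound on the compact set $\{y\in Y\mid D_xG(\bar x,y)\xi\le0\}$. After multiplying $\xi$ by a small positive number, we therefore have

$$0<\gamma(y):=G(\bar x,y)+D_xG(\bar x,y)\xi<1\qquad\text{for all }y\in Y.\tag{6}$$

Let $B$ be a right inverse of $DH(\bar x)$. Choose $\beta\in(0,1)$ with $\beta|D_xG(\bar x,y)B|<\gamma(y)$ on $Y$, and define $\bar Aw=\beta Bu+t\xi$. Then,

$$L(\bar x,y,\bar A)w=\big((1-\beta)u,\ \ (1-\gamma(y))t-\beta D_xG(\bar x,y)Bu\big),$$

so that $\|L(\bar x,y,\bar A)\|<1$ for all $y\in Y$. As $Y$ is compact, $\|L(x,y,\bar A)\|<1$ holds for all $y\in Y$ and all $x$ in an open neighborhood of $\bar x$.

Cover $M$ by finitely many such neighborhoods, with matrices $\bar A_j$. Take nonnegative $C^\infty$-functions $\chi_j$, compactly supported in these neighborhoods, whose sum is one on $M$, and put $A(x)=\sum_j\chi_j(x)\bar A_j$. Since $L$ is affine in its last argument, the mapping in (5) is a convex combination of mappings of norm less than one. $\square$

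**Remark 3.1.** The next two lemmas use perturbations of the following kind. Fix a compactly supported $\omega\in C^\infty(\mathbb R^r,\mathbb R)$ with $\omega=1$ on $Y$. For $a\in C^k(\mathbb R^n,\mathbb R^m)$ and $b\in C^1(\mathbb R^n,\mathbb R)$, consider the pair $(H+a,\,G+b\omega)$, where $(b\omega)(x,y)=b(x)\omega(y)$. If $a$ and $b$ are supported in a fixed compact set, then this pair lies in a prescribed neighborhood of $(H,G)$ as soon as $a,b,Da,Db$ are uniformly small enough.

**Lemma 3.3.** If (EMFCQ) fails at $\bar x\in M$, then every neighborhood of $(H,G)$ contains a pair whose feasible set has $\bar x$ as an isolated point.

**Proof.** We take $\bar x=0$. First, we find $\lambda\in\mathbb R^m$, $\mu_j\ge0$, and $y^j\in E_G(0)$ such that the function

$$\ell(x)=\lambda^TH(x)+\sum_{j=1}^p\mu_jG(x,y^j)\tag{7}$$

satisfies

$$\ell(0)=0,\qquad D\ell(0)=0.\tag{8}$$

*Case 1.* (EMFCQ1) fails. Take $p=0$ and a unit vector $\lambda$ with $\lambda^TDH(0)=0$. In this case, $\ell$ is of class $C^k$.

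*Case 2.* (EMFCQ2) fails. Then, $E_G(0)\neq\varnothing$. The compact convex hull of $\{D_xG(0,y)\mid y\in E_G(0)\}$ meets the row space of $DH(0)$, since strict separation of the two sets would produce an EMF-vector. This gives (8) with $\sum_j\mu_j=1$.

Let $\chi$ be a $C^\infty$-function which is supported in the unit ball and equals one near $0$. For $0<\delta\le1$, put

$$\psi(x)=\chi(x/\delta)\,\big(\ell(x)+|x|^2\big).$$

By (8), as $\delta\to0$, the second factor is $o(\delta)$ and its derivative is $o(1)$, uniformly on $|x|\le\delta$. The first factor is bounded, and its derivative is $O(1/\delta)$. Thus, $\psi$ and $D\psi$ tend to zero uniformly. Define

$$(\tilde H,\tilde G)=\begin{cases}(H-\psi\lambda,\ G)&\text{in Case 1},\\ (H,\ G-\psi\omega)&\text{in Case 2}.\end{cases}$$

This pair belongs to $\mathcal D^k$ and, by Remark 3.1, lies in the given neighborhood for small $\delta$. The origin remains feasible, because $\psi(0)=0$. In both cases, every $x\in M[\tilde H,\tilde G]$ with $\chi(x/\delta)=1$ satisfies

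$$0\le\lambda^T\tilde H(x)+\sum_{j=1}^p\mu_j\tilde G(x,y^j)=\ell(x)-\psi(x)=-|x|^2.$$

Hence, the origin is an isolated feasible point. $\square$

**Lemma 3.4.** Every neighborhood $\mathcal O$ of $(H,G)$ contains a pair whose feasible set, possibly empty, has no isolated point.

**Proof.** Let $\mathcal U\supset M$ be open and bounded. By Lemma 3.1, we may assume that all pairs in $\mathcal O$ have their feasible sets in $\mathcal U$. Fix a compactly supported $C^\infty$-function $\chi$ with $\chi=1$ on $\mathcal U$.

Mollify $H$ and, using (F2), subtract a small regular value of the result. This gives a $C^\infty$-mapping $H_*$ which has $0$ as a regular value and is as $C^1$-close to $H$ on the support of $\chi$ as we wish. By the implicit function theorem, $N=H_*^{-1}(0)$ is empty or a manifold of dimension $n-m\ge1$; for $m=0$, read $N=\mathbb R^n$. In particular, $N$ has no isolated point.

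Let $\mathcal V$ run through the open balls with rational center and radius which meet $N$. The numbers $\sup_{N\cap\mathcal V}\phi_G$ form a countable set, so there are arbitrarily small $c>0$ outside this set. By Remark 3.1, we can choose $H_*$ and then such a $c$ so that

$$(\hat H,\hat G)=\big(H+\chi\cdot(H_*-H),\ G-c\chi\omega\big)\in\mathcal O.$$

The feasible set of this pair lies in $\mathcal U$, and therefore

$$M[\hat H,\hat G]=\{x\in N\cap\mathcal U\mid\phi_G(x)\ge c\}.\tag{9}$$

Suppose that $\bar x$ is an isolated point of (9). Then, one of the above balls $\mathcal V\subset\mathcal U$ meets (9) exactly in $\bar x$. Thus, $\phi_G(\bar x)\ge c$, while $\phi_G<c$ at all other points of $N\cap\mathcal V$. These other points accumulate at $\bar x$, so continuity gives $\sup_{N\cap\mathcal V}\phi_G=\phi_G(\bar x)=c$. This contradicts the choice of $c$. $\square$

**Proof of Theorem 2.1.**

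**Sufficiency: (a) implies (b).** Multiplying all inequality functions by a fixed positive constant preserves the topology of $\mathcal D^k$, the feasible sets, and (EMFCQ). So, we may assume that $G<1$ on $M\times Y$.

*Step 1. Choice of the neighborhood.* Take $A(\cdot)$ from Lemma 3.2, and put $\Phi_w(x)=z(1)$, with $z$ as in (F1). Then, $\Phi_w(x)$ is of class $C^\infty$ in $(w,x)$. Since $\Phi_{sw}(x)=z(s)$, we have

$$\Phi_0=\mathrm{id},\qquad\Phi_{-w}=\Phi_w^{-1},\qquad D_w\Phi_w(x)\big|_{w=0}=A(x).\tag{10}$$

For a pair $P=(\tilde H,\tilde G)$ and $w=(u,t)$, define

$$S_P(w,x,y)=w-\big(\tilde H(\Phi_w(x)),\ \ e^t\tilde G(\Phi_w(x),y)\big).\tag{11}$$

By (4) and (10), $D_wS_{(H,G)}(0,x,y)=L(x,y,A(x))$. In view of (5) and the compactness of $M\times Y$, there are a number $q\in(0,1)$, a ball $W=\{w\mid\|w\|\le\rho\}$ with $\rho>0$, and a bounded open set $\mathcal U\supset M$ such that

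$$\|D_wS_{(H,G)}\|<q\qquad\text{on the compact set }W\times\overline{\mathcal U}\times Y.$$

On this set, $D_wS_P$ is an affine expression, with bounded coefficients, in the values and first derivatives of $\tilde H,\tilde G$ on fixed compact sets. Together with Lemma 3.1, this yields a neighborhood $\mathcal O$ of $(H,G)$ such that every $P=(\tilde H,\tilde G)\in\mathcal O$ satisfies

$$M[\tilde H,\tilde G]\subset\mathcal U,\tag{12a}$$

$$\|D_wS_P\|\le q\quad\text{on }W\times\mathcal U\times Y,\tag{12b}$$

$$\max\{|\tilde H(x)-H(x)|,\ |\tilde G(x,y)-G(x,y)|\}\le(1-q)\rho/2\quad\text{on }\mathcal U\times Y.\tag{12c}$$

*Step 2. Matching two feasible sets.* Let $P_i=(H_i,G_i)$, $i=0,1$, be any two pairs in $\mathcal O$, with feasible sets $M_i$ and marginal functions $\phi_i$. By (12a), the closed sets $M_i$ are compact, and hence so is

$$\Gamma=\{(x_0,x_1,w)\in M_0\times M_1\times W\mid x_1=\Phi_w(x_0),\ \ e^t\phi_1(x_1)=\phi_0(x_0)\}.\tag{13}$$

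We claim that the projection $\Gamma\to M_0$ is bijective. Fix $x_0\in M_0$ and, for $w\in W$, put

$$T(w)=w-\big(H_1(\Phi_w(x_0)),\ \ e^t\phi_1(\Phi_w(x_0))-\phi_0(x_0)\big).\tag{14}$$

Since $\phi_0(x_0)\ge0$, the equation $T(w)=w$ forces $\Phi_w(x_0)\in M_1$. Therefore, the elements of $\Gamma$ over $x_0$ correspond exactly to the fixed points of $T$.

By (12a), (12b), and the convexity of $W$, each mapping $S_{P_1}(\cdot,x_0,y)$, $y\in Y$, is $q$-Lipschitz on $W$. The $\mathbb R^m$-component of $T$ is their common $\mathbb R^m$-component. The last component of $T$ is

$$\phi_0(x_0)+\max_{y\in Y}\big[t-e^tG_1(\Phi_w(x_0),y)\big],$$

that is, a constant plus the maximum of their last components. A maximum of $q$-Lipschitz functions is $q$-Lipschitz. By the definition of $\|\cdot\|$, so is $T$. Moreover, $H_0(x_0)=0$ and (12c) give

$$\|T(0)\|=\max\{|H_0(x_0)-H_1(x_0)|,\ |\phi_0(x_0)-\phi_1(x_0)|\}\le(1-q)\rho.$$

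Consequently, $\|T(w)\|\le q\rho+(1-q)\rho=\rho$ on $W$. Thus, $T$ is a contraction of $W$ into itself and has exactly one fixed point, which proves the claim.

*Step 3. Symmetry.* By (10), the mapping $(x_0,x_1,w)\mapsto(x_1,x_0,-w)$ carries $\Gamma$ bijectively onto the set (13) formed with $P_0$ and $P_1$ interchanged. Hence, by Step 2, the projection $\Gamma\to M_1$ is bijective as well. Both projections are continuous bijections between compact metric spaces, and so they are homeomorphisms. It follows that $M_0$ and $M_1$ are homeomorphic, which gives (b).

**Necessity: (b) implies (c), and (c) implies (a).** Suppose that all pairs in a neighborhood of $(H,G)$ have homeomorphic feasible sets. By Lemma 3.4, one of these sets has no isolated point. Then, none of them has one, which is (c). By Lemma 3.3, (c) leaves no point of $M$ at which (EMFCQ) fails. $\square$

**Remark 3.2.** The homeomorphism $M_0\to M_1$ constructed above is bi-Lipschitz. Indeed, $\Phi$, $H_1$, $\phi_0$, and $\phi_1$ are Lipschitz on bounded sets, so (14) is Lipschitz in the parameter $x_0\in M_0$, with a constant $C$ independent of $w\in W$. The fixed points $w,w'$ belonging to $x_0,x_0'$ then satisfy

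$$\|w-w'\|\le q\|w-w'\|+C|x_0-x_0'|.$$

Hence, $w$ and $x_1=\Phi_w(x_0)$ are Lipschitz functions of $x_0$. Step 3 gives the same conclusion for the inverse.
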